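\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example 1 revisited}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\RP}{R_{\mathrm{P}}}

\begin{document}

\title{Single-Server Multi-Message Private Information Retrieval with Side Information:\\ A Counterexample and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who knows $M$ of the $K$ messages held by one server wishes to obtain $N$ others while hiding their indices. Li and Gastpar stated a closed formula for the least number of linear transmissions that achieves this. We show that their theorem is false: for $(K,M,N)=(9,3,2)$ the formula gives six, but five transmissions suffice over every finite field. We then give short proofs of what remains true for scalar linear schemes over fields with at least $K$ elements. The formula is the exact optimum among schemes that apply MDS codes to disjoint blocks of messages. Without this restriction, it is correct for all $K$ if and only if $N=1$, $M<N$, or $M=N=2$. Moreover, when $M\ge N^2$, downloading $K-M$ symbols is optimal exactly when $K-M\le 2N$, whereas the claimed range was $K-M\le N^2+N$. We do not determine the optimum for all parameters.
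\end{abstract}

\section{Introduction}
A single server holds $K$ independent messages. A user already knows $M$ of them and asks the server for linear combinations from which $N$ further messages can be computed. The request must not reveal anything about which $N$ messages are wanted. The problem is to find the least number $R^*(K,M,N)$ of combinations for which this can be done.

The main theorem of Li and Gastpar~\cite[Theorem 1]{LG} gives a closed formula for $R^*$. That theorem cannot be proved at full strength, because it is false; see Example~\ref{eg:grid}. In this paper we replace it by correct statements, each with an elementary and self-contained proof.

\subsection{Related Work}
Private information retrieval (PIR) originates with Chor {\it et al.}~\cite{CGKS}. Kadhe {\it et al.}~\cite{KGHES} introduced the single-server problem with side information and solved it for $N=1$. Heidarzadeh {\it et al.}~\cite{HGKES} solved the case $M<N$ and gave a partition scheme for $M\ge N$, leaving its optimality open. The scheme of~\cite{LG} also partitions the messages and uses an MDS code on each part. A sequel~\cite{LG2} extends the optimality claim to nonlinear schemes.

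The closest work to ours consists of two papers. Rawat, Mazumdar and Vishwanath~\cite{RMV} introduced codes with cooperative locality, in which any $N$ symbols are determined by at most $M$ others. For various parameters, their concatenated codes and graph codes have higher rate than a partition into MDS codes. Kadhe, Heidarzadeh, Sprintson and Koyluoglu~\cite{KHSK} showed that linear schemes for our problem correspond to parity-check matrices of codes with cooperative locality. Taken together, these results already conflict with~\cite{LG} for some parameters, although we know of no place where this is pointed out.

Lemma~\ref{lm:equiv} and Theorem~\ref{thm:query} below are the correspondence of~\cite{KHSK}. Lemma~\ref{lm:general} uses the greedy argument of~\cite{KGHES,RMV} and the dimension count of~\cite[Remark 4]{RMV}. We reprove them for completeness. Example~\ref{eg:grid} uses the classical product of two parity-check codes. The codes in Lemma~\ref{lm:shared} have local parities and one global parity, as do partial-MDS codes~\cite{BHH}.

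\subsection{Contributions}
Items (2)--(4) concern scalar linear schemes over a field with at least $K$ elements.
\begin{itemize}
\item[(1)] We give a counterexample with nine messages to Theorems 1 and 2 of~\cite{LG}, valid over every finite field.
\item[(2)] We give a short proof that the formula of~\cite{LG} is the optimum among block-MDS schemes, the class over which that paper optimizes.
\item[(3)] We find all pairs $(M,N)$ for which the formula equals $R^*$ for every $K$. Apart from the known cases $N=1$ and $M<N$, the only one is $M=N=2$.
\item[(4)] For $M\ge N^2$, we determine exactly when $K-M$ transmissions are optimal.
\end{itemize}

\section{System Model and Definition}
We use the model of~\cite{LG}. Let $N\ge1$, $M\ge0$ and $K\ge M+N$. The entries of $\bX=(X_1,\dots,X_K)^{\mathsf T}$ are independent and uniform over a finite field $\F$. The demand set $\bW$ is a uniform $N$-subset of $[K]=\{1,\dots,K\}$. Given $\bW$, the side information set $\bS$ is a uniform $M$-subset of $[K]\setminus\bW$.

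The user forms a query $Q$ from $\bW$, $\bS$ and private randomness, all independent of $\bX$. In a (scalar) linear scheme with $R$ transmissions, $Q$ specifies a matrix $H\in\F^{R\times K}$ and the server returns $H\bX$. There are two requirements.
\begin{enumerate}
\item \textbf{Retrieval Condition}: the user can compute $X_{\bW}$ from $H\bX$ and $X_{\bS}$.
\item \textbf{Privacy Condition}: $Q$ is independent of $\bW$.
\end{enumerate}
The least possible $R$ is $R^*=R^*(K,M,N)$. Unless stated otherwise, we assume $|\F|\ge K$, so that all the MDS codes we need exist. An $r\times n$ Vandermonde matrix has entries $\alpha_i^e$, where $0\le e<r$ and $\alpha_1,\dots,\alpha_n\in\F$ are distinct. Any $r$ of its columns are independent.

\begin{definition}[\textbf{Admissible matrix}]
A matrix $H$ with $K$ columns is admissible if every $N$-set $\bW\subseteq[K]$ has a helper set, that is, a set $\bS\subseteq[K]\setminus\bW$ with $|\bS|\le M$ such that $H\bX$ and $X_{\bS}$ determine $X_{\bW}$.
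\end{definition}

\begin{definition}[\textbf{Block-MDS scheme}]
A matrix is block-MDS if its kernel is a direct sum of MDS codes on the blocks of a partition of $[K]$. Dimension zero is allowed and corresponds to uncoded messages. A scheme is block-MDS if all the matrices it uses are block-MDS.
\end{definition}

If the code on a block has dimension $k_j$, then, given the answer, any $k_j$ messages of the block determine the others, and fewer determine none of the others. Thus the definition expresses what~\cite{LG} calls the MDS-Condition in every coding subspace.

To state the formula of~\cite{LG}, write $x^+=\max\{x,0\}$ and define integers $m,t,L,q$ by
\begin{align}
M&=Nm+t, & 0&\le t<N,\\
K-t&=(L-1)(m+N)+q, & 1&\le q\le m+N.
\end{align}
In the notation of~\cite{LG}, $m=\bar M$, $L=L^*$ and $q-N=(L^*-N)V$. The claim of~\cite[Theorem 1]{LG} is that $R^*$ equals
\begin{align}
\RP=\begin{cases}
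K-M-(L-1-N)m-(q-N)^+, & L>N,\\
K-M, & L\le N.
\end{cases}\label{eq:RP}
\end{align}
For $L\le N$ we follow the case distinction in the proof given there, since $V$ is undefined at $L=N$. Example~\ref{eg:grid} has $L>N$ and does not depend on this reading.

\begin{example}\label{eg:grid}
Let $(K,M,N)=(9,3,2)$ and let $\F$ be any finite field. Then $m=t=1$, $L=3$ and $q=2$, so $\RP=6$. Place the messages in a $3\times3$ array, say row by row, and request
\begin{align*}
T_1&=X_1+X_2+X_3, & T_2&=X_4+X_5+X_6, & T_3&=X_7+X_8+X_9,\\
T_4&=X_1+X_4+X_7, & T_5&=X_2+X_5+X_8.
\end{align*}
The third column sum is $T_1+T_2+T_3-T_4-T_5$, so the user knows all row and column sums.

Take two cells $u\ne u'$. By the symmetry between rows and columns, assume that they lie in different rows. The row of $u$ and the column of $u'$ together contain $u$, $u'$ and three other cells. Given these three, the row sum yields the message at $u$, and then the column sum yields the message at $u'$. So this matrix with five rows is admissible.

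Section~\ref{sec:scheme} shows how to fill the array so that the side information occupies the three required cells, while all $9!$ arrangements are equally likely for every demand set. Hence $R^*(9,3,2)\le5<\RP$.
\end{example}

\section{Main Result}
The following theorem takes the place of~\cite[Theorem 1]{LG}.

\begin{theorem}\label{thm:main}
Consider linear schemes over a field with $|\F|\ge K$.
\begin{itemize}
\item[(a)] The least number of transmissions of a block-MDS scheme is $\RP$. In particular, $R^*\le\RP$.
\item[(b)] If $N=1$, $M<N$, or $M=N=2$, then $R^*=\RP$ for every $K\ge M+N$.
\item[(c)] For every other pair $(M,N)$, we have $R^*<\RP$ for infinitely many $K$. If also $(M,N)\ne(4,2)$, there is $\varepsilon=\varepsilon(M,N)>0$ such that $R^*\le\RP-\varepsilon K$ for all large $K$.
\end{itemize}
\end{theorem}

\begin{remark}
The step that fails in~\cite{LG} is its Lemma 1, which asserts that restricting to block-MDS schemes loses nothing. The alternative converse in its appendix claims the same bound, so it cannot be valid either.
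\end{remark}

We prepare the proof with several lemmas. The first removes the probabilities from the problem.

\begin{lemma}[\cite{KHSK}]\label{lm:equiv}
Over any finite field, $R^*$ is the least number of rows of an admissible matrix. The same holds with schemes and matrices both restricted to be block-MDS.
\end{lemma}
\begin{proof}
Suppose that a scheme uses $H$ with positive probability. By privacy, it does so for every $\bW$, together with some $\bS$. By the Retrieval Condition, this $\bS$ is a helper set for $\bW$. Conversely, Theorem~\ref{thm:query}, whose proof uses nothing from this section, builds a scheme from the column permutations of any admissible matrix.
\end{proof}

Next we rewrite~\eqref{eq:RP}. With $p$ ranging over the nonnegative integers, put
\begin{align}
g_a(n)=\min_{p}\ \max\{pN,\ n-pa\}.
\end{align}

\begin{lemma}\label{lm:formula}
We have $\RP=\min\{K-M,\ g_m(K-t)\}$. If $L>N$, then $\RP\ge N(K-t)/(m+N)$.
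\end{lemma}
\begin{proof}
The maximum of $pN$ and $K-t-pm$ is the second term for $p\le L-1$ and the first for $p\ge L$. Since $K-t-(L-1)m=(L-1)N+q$ and $K-t=K-M+Nm$, we get
\begin{align*}
g_m(K-t)=\min\{(L-1)N+q,\ LN\}=K-M-(L-1-N)m-(q-N)^+.
\end{align*}
This is at most $K-M$ if $L>N$. It is at least $K-M$ if $L\le N$, because $(q-N)^+\le m$. This proves the first claim. For the second, the average of $pN$ and $K-t-pm$ with weights $m/(m+N)$ and $N/(m+N)$ is $N(K-t)/(m+N)$ for every $p$.
\end{proof}

For the lower bounds, fix an admissible matrix $H$ with $R$ rows. Let $v_i$ be the image of the $i$-th unit vector in the quotient of $\F^K$ by the row space of $H$. These vectors span the quotient, whose dimension we call $k$. Then
\begin{align}
k=\dim\ker H,\qquad R\ge K-k.
\end{align}
A linear form in $\bX$ is determined by other linear forms exactly when it lies in their span. Hence $H\bX$ and $X_{\bS}$ determine $X_i$ exactly when $v_i$ lies in the span of $\{v_j:j\in\bS\}$.

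\begin{lemma}\label{lm:block}
The least number of rows of an admissible block-MDS matrix is $\RP$.
\end{lemma}
\begin{proof}
Let $k_1\ge\dots\ge k_p>0$ be the nonzero dimensions of the block codes, and let $n_1,\dots,n_p$ be their lengths. A demand set meeting block $j$ needs at least $k_j$ helpers in that block. Putting $\min\{N,n_j\}$ demands in block $j$ shows that $n_j-k_j\ge N$, so $R\ge pN$. Putting a demand in each of the first $\min\{p,N\}$ blocks shows that their dimensions sum to at most $M$. If $p\le N$, this gives $R\ge K-M$. If $p>N$, it gives $k_N\le m$, so $k\le M+(p-N)m=t+pm$ and $R\ge\max\{pN,K-t-pm\}$. In both cases $R\ge\RP$ by Lemma~\ref{lm:formula}.

For achievability we use partitions, as in~\cite{LG,HGKES}. If $\RP=K-M$, take a $(K-M)\times K$ Vandermonde matrix. Otherwise $\RP=\max\{pN,K-t-pm\}<K-M$ for some $p$, which forces $p>N$. Since $K-\RP\le t+pm$, we can write $K-\RP=k_1+\dots+k_p$ with integers $0\le k_j\le m+1$ for $j\le t$ and $0\le k_j\le m$ for $j>t$. Take disjoint blocks of sizes $N+k_j$, each with $N$ Vandermonde rows, and send the other $\RP-pN$ messages uncoded. This uses $\RP$ rows. A demand set meets at most $N$ of these blocks and leaves at least $k_j$ possible helpers in block $j$. So $Nm+t=M$ helpers suffice.
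\end{proof}

The next two lemmas apply to all admissible matrices.

\begin{lemma}\label{lm:general}
We have $R\ge g_M(K)$. If $M<N$, then $R\ge K-M$.
\end{lemma}
\begin{proof}
Start with $A=\emptyset$. While at least $N$ indices lie outside $A$, choose $N$ of them as $\bW$ and add $\bW$ and a helper set $\bS$ to $A$. Such a round increases $|A|$ by $N+|\bS\setminus A|$, and increases $d=\dim\operatorname{span}\{v_i:i\in A\}$ by at most $|\bS\setminus A|\le M$. If the process stops after $p$ rounds, then $d\le pM$ and $K-d\ge pN$. The leftover indices fit in one demand set, whose helpers lie in $A$. Thus $d=k$ and $R\ge\max\{pN,K-pM\}\ge g_M(K)$.

If $M<N$ and $k>M$, some demand set contains $M+1$ independent vectors, which $M$ helpers cannot span. So $M<N$ implies $k\le M$.
\end{proof}

\begin{lemma}\label{lm:22}
If $M=N=2$ and $k\ge3$, then $K\ge3k$.
\end{lemma}
\begin{proof}
Call the span of a nonzero $v_i$ a \emph{point}, and the sum of two distinct points a \emph{line}. The weight $w(U)$ of a subspace $U$ is the number of indices $i$ with $0\ne v_i\in U$. Call $U$ \emph{heavy} if $w(U)\ge3\dim U$. We enlarge a heavy subspace until it is the whole space, which proves the lemma.

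\emph{Case 1: every point has weight at least $2$.} Start with $U=0$. Given a proper heavy subspace $U$, pick a point $P$ outside it. If $w(P)\ge3$, then $U+P$ is heavy. If $w(P)=2$, demand its two indices. Neither helper spans $P$, so the helpers give two further points on a line $\ell$ through $P$. If $\ell\cap U=0$, passing to $U+\ell$ adds $2$ to the dimension and at least $6$ to the weight. Otherwise it adds $1$ to the dimension and at least $4$ to the weight, since at most one point of $\ell$ lies in $U$. Either way $U+\ell$ is heavy.

\emph{Case 2: some point $P$ has weight $1$.} Admissibility gives the following fact.
\begin{itemize}
\item[$(*)$] If $v_i$ and $v_j$ span a line, it is also spanned by two vectors with indices outside $\{i,j\}$.
\end{itemize}
Hence every line through $P$ contains at least two other points, and has weight at least $3$ outside $P$. If $U\supseteq P$ is heavy and $P'$ is a point outside $U$, the line $P+P'$ meets $U$ only in $P$, so $U+P'$ is heavy. It therefore suffices to find one heavy subspace containing $P$.

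Since $k\ge3$, there are distinct lines $\ell_1,\ell_2$ through $P$. Their sum $U$ has dimension $3$. If $U$ contains a point on neither line, it contains a third line through $P$, and $w(U)\ge1+3\cdot3$. Otherwise, take any points $P_1\subset\ell_1$ and $P_2\subset\ell_2$ other than $P$. The line $P_1+P_2$ meets $\ell_1$ only in $P_1$ and $\ell_2$ only in $P_2$, so it has no third point. By $(*)$, both $P_1$ and $P_2$ have weight at least $2$. Thus $w(U)\ge1+4+4$, and $U$ is heavy.
\end{proof}

The last lemma improves on partitions. The $N$-th transmission of a block is needed only when all $N$ demands fall in that block, and then most of the side information is idle. So several blocks can share this transmission.

\begin{lemma}\label{lm:shared}
Suppose that $M>N\ge2$ or $M=N\ge3$. There are positive integers $b$ and $r$, depending only on $(M,N)$, such that
\begin{align}
R^*\le r\lfloor K/b\rfloor+(K\bmod b).\label{eq:shared}
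\end{align}
For $(M,N)=(4,2)$ we can take $(b,r)=(6,3)$. In all other cases we can take $r/b<N/(m+N)$.
\end{lemma}
\begin{proof}
We choose integers $n,c\ge2$ below. A \emph{cluster} consists of $c$ groups, each of $m+n-1$ messages. Apply an $n$-row Vandermonde matrix to each group. Send the first $n-1$ results of each group separately, but send only the sum of the $c$ last results. A cluster then has
\begin{align*}
b=c(m+n-1)\ \text{messages}\qquad\text{and}\qquad r=c(n-1)+1\ \text{transmissions}.
\end{align*}
Solving Vandermonde systems gives two decoding rules.
\begin{itemize}
\item[(i)] Any $m$ messages of a group determine that group.
\item[(ii)] If the other groups of its cluster are known, any $m-1$ messages of a group determine that group.
\end{itemize}
Use $\lfloor K/b\rfloor$ disjoint clusters and send the remaining messages uncoded. By Lemma~\ref{lm:equiv}, \eqref{eq:shared} follows once we check admissibility.

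\emph{Case $M>N\ge2$.} Take $n=N$ and $c=\lfloor(M+1)/m\rfloor\ge N$. If no group contains all of $\bW$, every group has at least $m$ members outside $\bW$, and (i) uses at most $Nm\le M$ helpers. If a group contains $\bW$, apply (i) to the other groups of its cluster and then apply (ii). This uses $(c-1)m+(m-1)\le M$ helpers. To compare the ratios, note that
\begin{align*}
Nb-(m+N)r=(c-1)m-N.
\end{align*}
For $m=1$ this is $M-N>0$. For $m\ge2$ it is at least $(N-1)(m-1)-1$, which is positive unless $N=m=2$. In that case either $M=5$, where $c=3$ and the expression is $2$, or $M=4$, where $c=2$ and $(b,r)=(6,3)$.

\emph{Case $M=N\ge3$.} Here $m=1$. Take $n=N-1$ and $c=N$. Groups have size $N-1$, and $2(N-1)>N$, so at most one group lies inside $\bW$. If none does, (i) uses at most $N$ helpers. If one does, take one helper outside $\bW$ from each of the other $N-1$ groups of its cluster, and apply (i) and (ii). The one remaining demand needs at most one more helper. Finally,
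\begin{align*}
\frac rb=\frac{(N-1)^2}{N(N-1)}=\frac{N-1}{N}<\frac{N}{N+1},
\end{align*}
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemmas~\ref{lm:equiv} and~\ref{lm:block}.

For (b), by Lemmas~\ref{lm:equiv} and~\ref{lm:formula} it suffices to show that every admissible matrix has $R\ge K-M$ or $R\ge g_m(K-t)$. Lemma~\ref{lm:general} gives this when $M<N$, and also when $N=1$, since then $m=M$ and $t=0$. Let $M=N=2$, so that $m=1$ and $t=0$. If $k\le2$, then $R\ge K-2$. Otherwise Lemma~\ref{lm:22} gives $R\ge K-k=\max\{2k,K-k\}\ge g_1(K)$.

For (c), the pairs not listed in (b) are exactly those of Lemma~\ref{lm:shared}. For large $K$ we have $L>N$, so Lemma~\ref{lm:formula} and~\eqref{eq:shared} give
\begin{align*}
\RP-R^*\ge\Big(\frac{N}{m+N}-\frac rb\Big)K-t-b.
\end{align*}
The coefficient of $K$ is positive unless $(M,N)=(4,2)$. For that pair take $K=12j+6$ with $j\ge1$. Then $L=3j+2$ and $q=2$, so $\RP=K/2+1$, whereas~\eqref{eq:shared} gives $R^*\le K/2$.
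\end{proof}

\begin{example*}
By Theorem~\ref{thm:main}(a), block-MDS schemes do need six transmissions for $(K,M,N)=(9,3,2)$. The array does better because its rows and columns overlap. Since $K-M=N^2+N$ here, it also refutes the claim of~\cite[Theorem 2]{LG}, repeated in~\cite{LG2}, that $K-M$ transmissions are optimal whenever $K-M\le N^2+N$.
\end{example*}

When the user has enough side information, the true threshold is linear in $N$.

\begin{theorem}\label{thm:threshold}
Consider linear schemes over a field with $|\F|\ge K$.
\begin{itemize}
\item[(a)] We have $R^*\ge\min\{K-M,2N\}$, with equality if $K-M\le\max\{2N,\ N+1+m\}$.
\item[(b)] If $M\ge N^2$, then $R^*=K-M$ if and only if $K-M\le2N$.
\end{itemize}
\end{theorem}
\begin{proof}
The quantity $\max\{pN,K-pM\}$ is at least $K-M$ for $p\le1$ and at least $2N$ for $p\ge2$. So the lower bound follows from Lemma~\ref{lm:general}. Since $R^*\le K-M$, it is attained when $K-M\le2N$.

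Now let $2N<K-M\le N+1+m$. Split $[K]$ into $N+1$ groups, each of size at least $\lfloor K/(N+1)\rfloor$. Label the groups by distinct field elements, and let $\beta_i$ be the label of the group containing $i$. With distinct $\alpha_1,\dots,\alpha_K\in\F$, request the $2N$ sums
\begin{align*}
\sum_i\alpha_i^eX_i,\qquad \sum_i\beta_i\alpha_i^eX_i\qquad(0\le e<N).
\end{align*}
Any demand set $\bW$ misses some group $G$, say with label $\beta$. The user computes
\begin{align*}
\sum_{i\notin G}(\beta_i-\beta)\alpha_i^eX_i\qquad(0\le e<N).
\end{align*}
The factors $\beta_i-\beta$ are nonzero, so $[K]\setminus(G\cup\bW)$ determines $X_{\bW}$ through a Vandermonde system. This set has size at most $\lceil NK/(N+1)\rceil-N\le M$, because $K\le M+N+1+M/N=(M+N)(N+1)/N$. The matrix is therefore admissible, which proves (a).

For (b), we have $m\ge N$, so (a) gives an admissible matrix with $2N$ rows for $M+2N+1$ messages. Send any further messages uncoded. This preserves admissibility, since the demands among the coded messages can be extended to an $N$-set of coded messages. Hence $R^*\le K-M-1$ whenever $K-M>2N$. The other direction is contained in (a).
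\end{proof}

\begin{remark}
For $M\ge N(N^2-1)$ and $K=M+N^2+N$, formula~\eqref{eq:RP} gives $N^2+N$, while $R^*=2N$. Thus the ratio $\RP/R^*$ is unbounded.
\end{remark}

\section{Linear Coding Scheme}\label{sec:scheme}
It remains to turn an admissible matrix $H$ into a private scheme. We use the random permutation of~\cite{KHSK}. For every $N$-set $U$ of columns, fix a helper set $\sigma(U)$. Since $K\ge M+N$, we may enlarge it to have exactly $M$ elements. Both $H$ and $\sigma$ may be known to the server.
\begin{itemize}
\item[] \textbf{Step 1}: The user draws a uniform $N$-set $U\subseteq[K]$, independently of $(\bW,\bS)$.
\item[] \textbf{Step 2}: The user draws a permutation $\pi$ of $[K]$, uniformly among those with $\pi(U)=\bW$ and $\pi(\sigma(U))=\bS$, and sends $Q=\pi$.
\item[] \textbf{Step 3}: The server returns $H(X_{\pi(1)},\dots,X_{\pi(K)})^{\mathsf T}$.
\end{itemize}

\begin{theorem}[\cite{KHSK}]\label{thm:query}
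For every admissible $H$ over any finite field, this scheme meets both the Retrieval Condition and the Privacy Condition.
\end{theorem}
\begin{proof}
The demands occupy the positions $U$ and the side information occupies their helper set. So the user can decode.

Fix a demand set $\bW$ and a permutation $\pi$. The query can be $\pi$ only if $U=\pi^{-1}(\bW)$ and $\bS=\pi(\sigma(U))$. Given these two events, $\pi$ is one of $N!\,M!\,(K-N-M)!$ equally likely choices. Therefore
\begin{align}
\Pr(Q=\pi\mid\bW)=\frac{1}{\binom KN}\cdot\frac{1}{\binom{K-N}{M}}\cdot\frac{1}{N!\,M!\,(K-N-M)!}=\frac1{K!}.
\end{align}
This does not depend on $\bW$.
\end{proof}

\begin{example*}
The user picks one of the $36$ pairs of cells uniformly at random. The two demands go into these cells, the three known messages into their helper cells, and the other four messages into the remaining cells, each time in random order. For a given demand set there are $\binom73=35$ equally likely side information sets. So every array occurs with probability $1/(36\cdot35\cdot2!\cdot3!\cdot4!)=1/9!$. The server learns nothing about the demand set, and the user decodes from five transmissions.
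\end{example*}

\end{document}
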